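# Tight Approximation Ratios for Budgeted Sequence Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted sequence submodular maximization (BSSM), items have non-uniform costs, and the utility of a sequence is a submodular function of the edges it induces in a directed graph. The known approximation ratio is $k^{-\Theta(k)}$, where $k$ is the budget divided by the smallest cost, and it requires an acyclic graph. We give a deterministic polynomial-time algorithm SGBM with ratio $(2-o(1))/k$ on every directed graph. We prove, without complexity assumptions, that polynomially many value queries cannot achieve a ratio of larger order than $1/k$. When the in-degrees or the out-degrees are at most $d$, SGBM has ratio $1/(d+O(\sqrt d))$ for arbitrary costs, and we show that the leading constant is optimal. For two-layer graphs of in-degree $d$, we determine the exact approximation threshold, which is $1-\exp(-(1-e^{-1/d}))$.

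## 1 Introduction

Submodular functions model diminishing returns in many selection problems. In some of them, the order of the selected items matters too. A student gains more from a machine learning course after a course in probability, and courses of different lengths compete for the student's limited time.

Tschiatschek et al. [2017] describe such preferences by a directed graph with a submodular function on its edges. Chen et al. [2022] add item costs and a budget $\Delta$, which gives the BSSM problem. Let $k=\lfloor\Delta/c_{min}\rfloor$, where $c_{min}$ is the smallest cost. Their main theorem gives the greedy algorithm GBM the ratio

$$\frac{1}{4k+2}\Big(\frac1{4k}\Big)^{k}(1-e^{-1}) \tag{1}$$

on directed acyclic graphs (DAGs). Their anytime algorithm POBM has the same guarantee. For $k=10$, this ratio is below $10^{-17}$. It was left open how far it can be raised, and whether any guarantee holds on graphs with cycles.

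GBM compares single edges. An expensive item, however, may pay off only when it is bought together with many cheap neighbors. Our algorithm therefore compares *stars*, which are sets of edges with a common endpoint. For $k=10$, its ratio on DAGs exceeds $0.07$.

We make four contributions.

1. SGBM has ratio $(2-o(1))/k$ on all directed graphs. It has ratio $(1-o(1))/d$ if the in-degrees or the out-degrees are at most $d$ (Theorem 1).
2. Partial enumeration gives ratio $\Omega(\tau/k)$ in time $n^{\tau+O(1)}$ for $n$ items and $\tau\le k$. On two-layer graphs it gives ratio $\alpha_d-\varepsilon$, where $\alpha_d=1-\exp(-(1-e^{-1/d}))$ (Theorems 2 and 3).
3. Every algorithm with $n^\tau$ queries has ratio $O(\tau^2/k)$ (Theorem 4). The best possible replacement for (1) is thus $\Theta(1/k)$.
4. No algorithm with polynomially many queries has ratio $\alpha_d+\varepsilon$ on two-layer graphs (Theorem 5). Since $\alpha_d<1/d$, the degree bound of SGBM is asymptotically optimal.

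The results are theoretical, and all proofs appear in the Appendix.

## 2 Related Works

**Sequence Submodular Maximization.** Let $D$ be the smaller of the maximum in-degree and the maximum out-degree. For uniform costs, Tschiatschek et al. [2017] obtained the ratio $1-e^{-1/(2D)}$ on DAGs, and Mitrovic et al. [2018] obtained $(1-e^{-(1-1/k)})/(2D+1)$ on general graphs. Theorem 1 allows arbitrary costs and exceeds both ratios for $D\ge9$, asymptotically by factors of $2$ and more than $3$. Qian et al. [2018] applied Pareto optimization to sequence selection. The closest work to ours is that of Chen et al. [2022].

**Submodular Optimization with Non-uniform Costs.** Building on Khuller et al. [1999], Sviridenko [2004] achieved the ratio $1-1/e$ under a knapsack constraint. We use his algorithm and the partial enumeration idea of these papers. Two-layer graphs with $d=1$ correspond to selection with set-up costs. For that problem, Rubinstein et al. [2015] proved that exceeding $\alpha_1$ is NP-hard. Cellinese et al. [2018] obtained the ratio $\alpha_1/2-\varepsilon$ by greedily choosing a bin together with a set of its elements. The nested greedy rule and the constant $\alpha_1$ thus come from earlier work. Our analysis also handles items that are shared by many stars.

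**Hardness of Approximation.** BSSM contains densest $k$-subgraph. Manurangsi et al. [2021] ruled out an $o(k)$ approximation factor for that problem under the Strongish Planted Clique Hypothesis. Our bounds concern value queries and are unconditional. Like them, we sparsify a large graph by sampling its vertices. We also use the matroid construction of Balcan and Harvey [2018], the fact that random sets evade subspaces [Guruswami, 2011], and the symmetry technique of Feige et al. [2011] and Vondrák [2013]. The new ingredient is a graph with very many cliques that account for all of its small dense subgraphs.

## 3 Problem Formulation

Let $G=(V,E)$ be a directed graph on $n$ items, possibly with self-cycles. We call $G$ a DAG if it has no other cycles. Each item $v$ has a rational cost $c_v>0$, and $C(\cdot)$ denotes the total cost of a set or sequence. Sequences do not repeat items. A sequence $s$ induces the edge set $E(s)=\{(s_i,s_j)\in E: i\le j\}$.

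**Definition 1. BSSM** [Chen et al., 2022]. *Given $G$, the costs, a budget $\Delta\ge c_{min}$ and a non-negative monotone submodular function $h$ on $2^E$, maximize $f(s)=h(E(s))$ subject to $C(s)\le\Delta$.*

An algorithm accesses $h$ by querying its value on arbitrary edge sets. We fix an optimal sequence $s^*$. We write $h(T\mid F)=h(T\cup F)-h(F)$, and $V(F)$ for the set of endpoints of $F$.

**Definition 2. Load.** *A sequence $s$ has load at most $d$, for an integer $d\ge1$, if every edge of $E(s)$ other than a self-cycle can be assigned to one of its endpoints, called its owner, so that no item owns more than $d$ edges.*

Assigning all edges to their heads, or all to their tails, shows that the load is at most $\max\{1,D\}$. A feasible sequence also has load at most $\max\{1,\lfloor k/2\rfloor\}$. To see this, place its items on a circle, and assign each edge to an endpoint from which the other is at most $\lfloor k/2\rfloor$ steps clockwise.

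**Definition 3. Two-layer Graphs.** *$G$ is a two-layer graph of in-degree $d$ if $V$ splits into sources and sinks, every edge other than a self-cycle goes from a source to a sink, and every sink has at most $d$ incoming edges, counting its self-cycle.*

## 4 The SGBM Algorithm

For a linear order $\pi$ of $V$, let $E_\pi$ consist of the self-cycles and the edges that point forward in $\pi$. Let $\pi[S]$ be the sequence that lists $S$ in this order. Every $F\subseteq E_\pi$ satisfies $f(\pi[V(F)])\ge h(F)$. SGBM (star-greedy budgeted maximization) builds such sets $F$ with two procedures.

The first procedure, Hub$(\pi,P)$, takes an item set $P$ with $C(P)\le\Delta$. For $Y\subseteq V\setminus P$, consider the value under $h$ of the edges of $E_\pi$ with one endpoint in $P$ and the other in $P\cup Y$. Each item of $Y$ contributes a fixed set of edges, so this value is monotone and submodular in $Y$. The algorithm of Sviridenko [2004] maximizes such a function under a knapsack constraint with ratio $1-1/e$, using $O(n^5)$ queries. Hub runs it with budget $\Delta-C(P)$ and returns $\pi[P\cup Y]$.

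The second procedure, StarGreedy, works on a set $E'\subseteq E_\pi$. A *star at $u$* is a set of edges of $E'$ incident to $u$. The *price* $p_u(a)$ of such an edge $a$ is the cost of its other endpoint, or $0$ if $a$ is a self-cycle. The *charge* of a star $T$ at $u$ is $c_u+p_u(T)$, where $p_u(T)=\sum_{a\in T}p_u(a)$.

Given the current solution $F$, the *chain* $T_0\subset T_1\subset\cdots$ at $u$ is built as follows. The star $T_0$ contains all edges at $u$ of price zero. The star $T_i$ adds to $T_{i-1}$ an edge $a$ at $u$ that maximizes $h(a\mid F\cup T_{i-1})/p_u(a)$. The chain ends when all edges at $u$ have been added.

**Algorithm 1:** StarGreedy

```
Input: edge set E', non-negative item costs, budget B
1  F ← edges of E' whose endpoints all have cost 0;  b ← B
2  repeat
3     build the chain at every item
4     among all chain members of positive charge, choose T
         maximizing ρ = h(T | F) / charge(T)   (ρ = 0 if there is none)
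5     if ρ = 0 then return F
6     if charge(T) ≤ b then F ← F ∪ T;  b ← b − charge(T)
7     else add to F the largest member of T's chain with
         charge at most b, if one exists, and return F
```

The charge of a star pays for all of its endpoints, so the output satisfies $C(V(F))\le B$.

**Algorithm 2:** SGBM

```
Input: G, h, item costs, Δ
1  if G is a DAG then Π ← {a topological order}
2  else Π ← {an arbitrary order, its reverse}
3  for each π in Π and each item u with c_u ≤ Δ do
4     record Hub(π, {u})
5     E' ← edges of E_π whose endpoints all cost at most c_u
6     F ← StarGreedy(E', costs, Δ);  record π[V(F)]
7  return the recorded sequence of largest utility
```

**Theorem 1.** *If $s^*$ has load at most $d$, then SGBM has approximation ratio*

$$\frac1{d+\sqrt{2d}+5}\ \text{ on DAGs},\qquad \frac1{d+2\sqrt d+10}\ \text{ on all directed graphs}.$$

*In particular, these bounds hold with $d=\max\{1,\min\{D,\lfloor k/2\rfloor\}\}$.*

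Both bounds exceed (1) for every $k$, and the algorithm does not need to know $d$.

Each execution of line 6 of StarGreedy adds a new edge. One call therefore has at most $|E|+1$ rounds, each with $O(n^3)$ queries. Hence SGBM runs in polynomial time and makes $O(n^6)$ queries.

## 5 SGBM with Partial Enumeration

Enumerating small item sets strengthens both procedures. First, we can run Hub$(\pi,P)$ for all $\pi\in\Pi$ and all feasible sets $P$ of at most $\tau$ items, and keep the best result.

**Theorem 2.** *For every integer $\tau\ge1$, this algorithm runs in time $n^{\tau+O(1)}$. Its ratio is $(1-1/e)/\lceil k/\tau\rceil$ on DAGs and half of that on all directed graphs.*

Second, fix $\varepsilon\in(0,1)$ and a topological order $\pi$, and enumerate the feasible sets $P$ of at most $2\lceil2/\varepsilon\rceil$ items. For each $P$, change the costs of its items to zero. For each original cost value $\bar c$, run StarGreedy with budget $\Delta-C(P)$ on the edges whose endpoints now cost at most $\bar c$. Return the best of the resulting sequences $\pi[P\cup V(F)]$.

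**Theorem 3.** *On two-layer graphs of in-degree $d$, this algorithm has ratio $\alpha_d-\varepsilon$ and runs in time $n^{O(1/\varepsilon)}$.*

## 6 Optimality of the Ratios

The next two theorems apply to randomized algorithms with unlimited computation. Only the number of queries is restricted.

**Theorem 4.** *Let $\tau\ge1$ and $k\ge2$ be integers. For every algorithm that makes at most $n^\tau$ queries, there is an instance on a DAG, with unit costs and $\Delta=k$, on which its expected utility is at most*

$$\frac{2305(\tau+3)^2}{k}\,f(s^*).$$

*The instance can have $n=(k\tau)^{O(\tau^3)}$ items, and it can also be taken arbitrarily large.*

Thus polynomially many queries cannot give a ratio of $\omega(1/k)$. By the bound on $n$, they cannot give a ratio of $n^{-o(1)}$ either.

**Theorem 5.** *For every integer $d\ge1$ and every $\varepsilon>0$, no algorithm with polynomially many queries has ratio $\alpha_d+\varepsilon$ on two-layer graphs of in-degree $d$. This holds even with only two distinct costs.*

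**Remarks.** Theorems 3 and 5 match for every $d$. Theorems 1 and 5 show that, on general graphs of in-degree $d$, the optimal ratio lies between $1/(d+2\sqrt d+10)$ and $1/d$. Theorem 4 uses unit costs, so it also limits algorithms for the cardinality-constrained problem, including Pareto optimization run for polynomially many iterations.

## 7 Conclusion

With polynomially many queries, the optimal ratio for BSSM is $\Theta(1/k)$ in terms of the budget and $(1-o(1))/d$ in terms of the in-degree. On two-layer graphs, the threshold is exactly $\alpha_d$. Two finer questions remain open: the exact threshold on general graphs for a fixed $d$, and the best ratio with $n^\tau$ queries, which we place between the orders $\tau/k$ and $\tau^2/k$.

## 8 Appendix

### 8.1 Proof of Theorem 1

We begin with two lemmas on StarGreedy. Both allow items of cost zero.

**Lemma 1.** *Consider a round with current set $F$ and value $\rho$ in line 4. For every star $T$ at an item $u$ and every $z>0$,*

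$$(1-e^{-z})\,h(T\mid F)\le\rho\,(c_u+z\,p_u(T)).$$

**Proof.** Let $\Gamma$ be the piecewise linear function through the points $(p_u(T_i),h(T_i\mid F))$ of the chain at $u$, extended as a constant after the last point. At each of these points,

$$\Gamma(y)\le\rho(c_u+y). \tag{2}$$

For a member of positive charge, this follows from the choice of $\rho$. A member of charge zero is contained in $F$ by line 1. By interpolation, (2) holds for all $y\ge0$.

Let $w=h(T\mid F)$ and $p=p_u(T)$. If $p=0$, then $T\subseteq T_0$, so $w\le\Gamma(0)\le\rho c_u$.

Otherwise, let $\sigma_i$ be the slope of the $i$-th segment of $\Gamma$. Submodularity and the greedy choice give

$$w-h(T_{i-1}\mid F)\le\sum_{a\in T\setminus T_{i-1}}h(a\mid F\cup T_{i-1})\le\sigma_i\,p.$$

Hence $w-\Gamma(y)\le p\,\Gamma'(y)$ on every segment. This also holds after the last point, where $\Gamma\ge w$. So $(w-\Gamma(y))e^{y/p}$ is non-increasing, and $\Gamma(zp)\ge(1-e^{-z})w$. Applying (2) at $y=zp$ proves the lemma. ■

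**Lemma 2.** *Suppose that all endpoints of $E'$ cost at most $\bar c$, and that $B'=B-2\bar c>0$. Let $O\subseteq E'$ and $L>0$ satisfy $h(O\mid F)\le\rho L$ in every round. Then the output satisfies $h(F)\ge(1-e^{-B'/L})\,h(O)$.*

**Proof.** Call $h(O)-h(F)$ the deficit. Initially it is at most $h(O)$, and at the start of each round it is at most $\rho L$. We may assume that it stays positive, so the procedure stops in line 7. A round that gains at least $\rho x$, with $x\ge0$, multiplies the deficit by at most $1-x/L\le e^{-x/L}$. In line 6, we can take $x$ to be the charge paid.

We claim that in the last round we can take $x=\max\{0,b-2\bar c\}$. Assume $b>2\bar c$, and let the chosen star be $T_i$ in the chain at $u$. Since $T_0$ has charge $c_u\le\bar c$, line 7 adds some $T_j$ with $j<i$. The charge of $T_{j+1}$ exceeds $b$, so $p_u(T_j)>b-2\bar c$.

By submodularity and the greedy choice, the slopes of $\Gamma$ are non-increasing. Since $\Gamma(0)\ge0$, the ratio $\Gamma(y)/y$ is non-increasing as well. Therefore

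$$\frac{h(T_j\mid F)}{p_u(T_j)}\ge\frac{h(T_i\mid F)}{p_u(T_i)}\ge\rho,$$

which proves the claim. The values $x$ of all rounds sum to at least $B'$, and the lemma follows. ■

**We now prove Theorem 1.**

**Proof.** Let $A$ be the utility returned by SGBM. Remove the two most expensive items from $s^*$, or all its items if it has fewer than two. Let $S'$ be the set of remaining items.

For each removed item $u$ and each $\pi\in\Pi$, the other items of $s^*$ form a feasible choice in Hub$(\pi,\{u\})$. So the edges of $E(s^*)\cap E_\pi$ incident to $u$ have value at most $\frac e{e-1}A$.

Let $O_\pi$ consist of the edges of $E(s^*)\cap E_\pi$ with all endpoints in $S'$. The sets $E_\pi$ cover $E$, so subadditivity gives

$$f(s^*)\le\frac{2e}{e-1}|\Pi|A+\sum_{\pi\in\Pi}h(O_\pi). \tag{3}$$

If $S'$ is empty, the sum can be omitted and the theorem follows. Otherwise, let $\bar c$ be the largest cost in $S'$. Then $B'=\Delta-2\bar c\ge C(S')>0$. Consider the call of StarGreedy with order $\pi$ and cost limit $\bar c$. Its edge set contains $O_\pi$.

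Partition $O_\pi$ into stars. Put each self-cycle in the star at its item, and each other edge in the star at the endpoint that does not own it. The centers cost at most $B'$ in total. Let $p_\pi$ be the total price of these stars. An edge other than a self-cycle lies in only one $O_\pi$, and its price is the cost of its owner. Hence $\sum_\pi p_\pi\le dB'$.

Summing Lemma 1 over the stars gives, in every round,

$$h(O_\pi\mid F)\le\rho L_\pi,\qquad L_\pi=\frac{B'+zp_\pi}{1-e^{-z}}.$$

Lemma 2 and the inequality $1/(1-e^{-x})\le1+1/x$ give $h(O_\pi)\le(1+L_\pi/B')A$. Substituting in (3),

$$f(s^*)\le A\Big[\Big(\frac{2e}{e-1}+1\Big)|\Pi|+\frac{|\Pi|+dz}{1-e^{-z}}\Big].$$

We have $\frac{2e}{e-1}+1<4.164$ and

$$\frac1{1-e^{-z}}=\frac12+\frac12\coth\frac z2\le\frac1z+\frac12+\frac z{12}.$$

For $|\Pi|=1$, take $z=\sqrt{2/d}$. The bracket is at most $4.164+d+\sqrt{2d}+\frac23+\frac{\sqrt2}{12}<d+\sqrt{2d}+5$.

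For $|\Pi|=2$, take $z=2/\sqrt d$. The bracket is at most $8.328+d+2\sqrt d+\frac53<d+2\sqrt d+10$. ■

### 8.2 Proof of Theorem 2

**Proof.** Partition the items of $s^*$ into at most $\lceil k/\tau\rceil$ sets of size at most $\tau$. By subadditivity, there are a part $P$ and an order $\pi\in\Pi$ such that the edges of $E(s^*)\cap E_\pi$ incident to $P$ have value at least $f(s^*)/(|\Pi|\lceil k/\tau\rceil)$. Hub$(\pi,P)$ obtains a $1-1/e$ fraction of this value. There are $O(n^\tau)$ calls of Hub. ■

### 8.3 Proof of Theorem 3

**Proof.** Let $m=\lceil2/\varepsilon\rceil$ and $\gamma=1-e^{-1/d}$. If $s^*$ has at most $2m$ items, its item set is enumerated and the output is optimal. Otherwise, list its items as $v_1,v_2,\dots$ by non-increasing cost. For $i\le m$, let $H_i$ be the set of edges of $E(s^*)$ incident to $v_{2i-1}$ or $v_{2i}$.

Fix an order of $E(s^*)$, and let $w_a$ be the marginal value of an edge $a$ given its predecessors. Submodularity gives

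$$h(E(s^*)\setminus H_i)\ge f(s^*)-\sum_{a\in H_i}w_a.$$

Each edge lies in at most two of the sets $H_i$, and $\sum_a w_a\le f(s^*)$. So for some $i$, the set $O=E(s^*)\setminus H_i$ has $h(O)\ge(1-\varepsilon)f(s^*)$.

Consider the run with $P=\{v_1,\dots,v_{2i-2}\}$ and $\bar c=c_{v_{2i+1}}$. Its edge set contains $O$. With $S'=\{v_{2i+1},v_{2i+2},\dots\}$, we have

$$B'=\Delta-C(P)-2\bar c\ge C(S')>0.$$

From here on, costs mean the modified costs. Under them, the endpoints of $O$ cost at most $B'$ in total.

Partition $O$ into stars at the sources and single self-cycles at the sinks. For a star $T$ at a source $u$, Lemma 1 with $z=1/d$ gives $\gamma\,h(T\mid F)\le\rho(c_u+p_u(T)/d)$. For a self-cycle $a$ at a sink $v$, Lemma 1 with $z\to\infty$ gives $h(a\mid F)\le\rho c_v$. Since $\gamma\le1/d$, we get $\gamma\,h(a\mid F)\le\rho c_v/d$.

Each sink contributes to at most $d$ of these inequalities. Their sum gives $\gamma\,h(O\mid F)\le\rho B'$. Lemma 2 with $L=B'/\gamma$ now yields utility at least $(1-e^{-\gamma})h(O)\ge(\alpha_d-\varepsilon)f(s^*)$. There are $O(n^{2m+1})$ calls of StarGreedy. ■

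### 8.4 Proof of Theorem 4

We construct a graph with many cliques, and an objective under which every small item set has low utility. The utility of any one clique can then be raised in a way that few queries detect.

Fix integers $t\ge2$, $\beta=36t^2$ and $K\ge2\beta$, and a prime $q$ with $K^{20t^2}\le q\le2K^{20t^2}$. Equip $\mathbb F_q^{2t}$ with the non-degenerate alternating form

$$\langle x,y\rangle=\sum_{i=1}^t(x_iy_{t+i}-x_{t+i}y_i).$$

A *flat* is a $t$-dimensional linear subspace. It is *isotropic* if its vectors are pairwise orthogonal. The symmetric $t\times t$ matrices $M$ give $q^{t(t+1)/2}$ distinct isotropic flats $\{(x,Mx):x\in\mathbb F_q^t\}$. For a set $S$, let $N_S(x)$ be the set of vectors in $S\setminus\{x\}$ orthogonal to $x$.

**Definition 4. Overdetermined Lists.** *Consider a list of $m$ distinct vectors, with $1\le m\le K^2$, in which each vector carries one of three labels.*

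- *A* free *vector has no condition.*
- *A* neutral *vector is orthogonal to $t$ linearly independent earlier vectors.*
- *A* pinned *vector is orthogonal to $t+1$ linearly independent earlier vectors, or lies in two distinct flats that are each spanned by $t$ earlier vectors.*

*A list with $m_0$ free and $m_1$ pinned vectors is overdetermined if $m_1-tm_0\ge m/(4t)$.*

**Lemma 3.** *There is a set $U\subseteq\mathbb F_q^{2t}$ with the following properties.*

1. *$|U|\le q^{t+1}$.*
2. *There is a family $\mathcal W$ of at least $\frac12q^{t(t+1)/2}$ isotropic flats, each containing at least $K/2$ points of $U$.*
3. *Every subspace of dimension less than $t$ contains fewer than $4t^2$ points of $U$.*
4. *$U$ contains no overdetermined list.*

**Proof.** Include each vector independently with probability $Kq^{-t}$. By Markov's inequality, property 1 fails with probability at most $K/q$.

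The number of points in a fixed flat has mean $K$ and variance at most $K$. It is below $K/2$ with probability at most $4/K$. By Markov's inequality, property 2 fails with probability at most $8/K$.

There are at most $q^{2t(t-1)}$ subspaces of dimension $t-1$. Since $K\le\sqrt q$, property 3 fails with probability at most $q^{2t(t-1)}(K/q)^{4t^2}\le q^{-2t}$.

For property 4, define the *pattern* of a list by recording, for each position, which of the four conditions applies and which earlier positions it uses. There are at most $(4K^{4t})^m$ patterns of length $m$. Given the pattern and the earlier vectors, a free, neutral or pinned vector has at most $q^{2t}$, $q^t$ or $q^{t-1}$ possible values, respectively. So a pattern admits at most $q^{tm+tm_0-m_1}$ lists. Each list lies in $U$ with probability $K^mq^{-tm}$. Since $q^{1/(4t)}\ge K^{5t}$, the expected number of overdetermined lists in $U$ is at most

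$$\sum_{m\ge1}\big(4K^{4t+1}q^{-1/(4t)}\big)^m\le\sum_{m\ge1}(4/K)^m\le8/K.$$

The four failure probabilities sum to less than $1$. ■

Fix such a set $U$. For a flat $W$, let $U_W=U\cap W$. For a family $J$ of flats, let $U_J=\bigcup_{W\in J}U_W$.

**Lemma 4.** *Let $X\subseteq U$. Suppose that each $x\in X$ has at most $t+1$ witness sets, each a subset of $X$ of size at least $\beta$. Then there are disjoint sets $X_0,X_1\subseteq X$ with $|X_1|-t|X_0|\ge|X|/2$ such that every witness set of every $x\in X_1$ contains $t$ linearly independent points of $X_0$.*

**Proof.** Put each point of $X$ in $X_0$ independently with probability $1/(4t)$. Fix a witness set. Expose its points one at a time, always choosing an unexposed point outside the span of those already found to be in $X_0$. By property 3, this can continue for $\beta-4t^2=32t^2$ steps, unless the span reaches dimension $t$ first. Each success raises the dimension. By the Chernoff bound, the witness set fails with probability at most

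$$\Pr\big[\mathrm{Bin}(32t^2,\tfrac1{4t})<t\big]\le e^{-(7/8)^2\cdot4t}\le e^{-3t}.$$

Let $X_1$ consist of the points outside $X_0$ none of whose witness sets fails. Each point lies in $X_1$ with probability at least $1-\frac1{4t}-(t+1)e^{-3t}\ge\frac34$. So $|X_1|-t|X_0|$ has expectation at least $|X|/2$. ■

**Lemma 5.**

*(a) Every non-empty family $J$ of at most $2K$ flats has a member $W$ with $|U_W\cap U_{J\setminus\{W\}}|<\beta$.*

*(b) Let $X,Y\subseteq U$ be disjoint, with $X\ne\emptyset$ and $|X|+|Y|\le K$. Then $N_Y(x)$ is contained in a flat for some $x\in X$, or $|N_X(y)|<\beta$ for some $y\in Y$.*

**Proof.** (a) Suppose not. For each $W\in J$, choose a set $Z_W\subseteq U_W\cap U_{J\setminus\{W\}}$ of size $\beta$. Let $X$ be the union of these sets, so $|X|\le2K\beta\le K^2$. Each $x\in X$ lies in two distinct flats $W,W'\in J$. Give it the witness sets $Z_W$ and $Z_{W'}$, and apply Lemma 4.

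For $x\in X_1$, both of its flats are spanned by points of $X_0$. List $X_0$ as free vectors, followed by $X_1$ as pinned vectors. This list has length at most $|X|$, so it is overdetermined. That contradicts property 4.

(b) Suppose not. For each $x\in X$, choose $t+1$ linearly independent points $y\in N_Y(x)$. Use their sets $N_X(y)$ as the witness sets of $x$, and apply Lemma 4.

List $X_0$ as free vectors. Next list the points $y$ chosen for members of $X_1$, once each, as neutral vectors. Finally list $X_1$ as pinned vectors. The length is at most $K$, and also at most $(t+2)|X|\le2t|X|$. This list is overdetermined, again a contradiction. ■

The functions in the next lemma follow the construction of Balcan and Harvey [2018]. We prove all the properties we need.

**Lemma 6.** *Let $1\le\ell\le K$ be an integer. There are monotone submodular functions $g$ and $g_W$, for $W\in\mathcal W$, from $2^U$ to $[0,\ell]$, with $g(Z)\le g_W(Z)\le|Z|$ and the following properties.*

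*(a) $g_W(Z)=|Z|$ whenever $Z\subseteq U_W$ and $|Z|\le\ell$.*

*(b) For each $Z$, at most $\ell$ flats $W\in\mathcal W$ have $g_W(Z)\ne g(Z)$.*

*(c) $\sum_{x\in S}g(N_S(x))\le4\beta|S|$ for every $S\subseteq U$ with $|S|\le K$.*

**Proof.** For $Z\subseteq U$ and a family $J$ of arbitrary flats, let

$$\delta(Z,J)=|Z\cup U_J|-\sum_{W\in J}(|U_W|-\beta).$$

This is a coverage function minus a modular function, so it is submodular in the pair $(Z,J)$. It satisfies $\delta(Z,J)=|Z\setminus U_J|+\delta(\emptyset,J)$. For $W\notin J$, it also satisfies

$$\delta(\emptyset,J\cup\{W\})=\delta(\emptyset,J)+\beta-|U_W\cap U_J|. \tag{4}$$

By Lemma 5(a) and induction,

$$\delta(\emptyset,J)\ge\beta+|J|-1\qquad\text{for }1\le|J|\le2K. \tag{5}$$

Define

$$g(Z)=\min\Big\{\ell,\ \min_{|J|\le\ell}\delta(Z,J)\Big\}.$$

Define $g_W$ in the same way, using only families $J$ that omit $W$. These functions are monotone, and they are non-negative by (5). The choice $J=\emptyset$ shows that $g(Z)\le g_W(Z)\le|Z|$.

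For submodularity, take $Z_1,Z_2\subseteq U$. If $g(Z_1)=\ell$ or $g(Z_2)=\ell$, the submodular inequality follows from monotonicity and $g\le\ell$. Otherwise, let $J_1$ and $J_2$ attain the two minima. Then

$$g(Z_1)+g(Z_2)\ge\delta(Z_1\cup Z_2,J_1\cup J_2)+\delta(Z_1\cap Z_2,J_1\cap J_2).$$

The second term is at least $g(Z_1\cap Z_2)$. The first is at least $g(Z_1\cup Z_2)$ by definition if $|J_1\cup J_2|\le\ell$, and otherwise it exceeds $\ell$ by (5). The same argument applies to $g_W$.

(a) If $W\notin J$ and $|J|\le\ell$, then (4) and (5) give $\delta(\emptyset,J)\ge|U_W\cap U_J|$. Hence $\delta(Z,J)\ge|Z|$ for every $Z\subseteq U_W$.

(b) If $g(Z)=\ell$, all the functions agree at $Z$. Otherwise, fix a minimizing family $J$. Then $g_W(Z)=g(Z)$ for every $W\notin J$.

(c) We first show that $\sum_{x\in X}g(N_Y(x))\le\beta(|X|+|Y|)$ for disjoint $X,Y\subseteq S$. While $X$ is non-empty, delete a point given by Lemma 5(b). If $N_Y(x)$ lies in a flat $W$, the choice $J=\{W\}$ shows that deleting $x$ lowers the sum by at most $\beta$. If $|N_X(y)|<\beta$, deleting $y$ lowers fewer than $\beta$ terms, each by at most $1$. This proves the bound.

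Now split $S$ uniformly at random into $X$ and $Y$. Given $x\in X$, subadditivity and symmetry show that $g(N_Y(x))$ has expectation at least $g(N_S(x))/2$. Hence $\frac14\sum_{x\in S}g(N_S(x))\le\beta|S|$. ■

We also need the standard indistinguishability argument.

**Lemma 7.** *Fix a graph, costs and a budget. Let $h_0$ be a fixed objective and $h_\omega$ a random one, with $\Pr[h_\omega(F)\ne h_0(F)]\le\eta$ for every $F$. An algorithm that makes at most $Q$ queries to $h_\omega$ returns, with probability at least $1-(Q+1)\eta$, a sequence with the same utility under both objectives.*

**Proof.** Fix the algorithm's random bits and run it on $h_0$. Its queries and the edge set of its output are at most $Q+1$ sets that do not depend on $\omega$. If the two objectives agree on all of them, the run on $h_\omega$ is identical. A union bound completes the proof. ■

**We now prove Theorem 4.**

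**Proof.** Take $t=2\tau+6$, $\ell=k$ and any $K\ge2\max\{k,\beta\}$. The items are the points of $U$, padded with isolated items so that $n=q^{t+1}$. Fix a linear order of $U$, and include the edge $(y,x)$ whenever $y$ precedes $x$ and $\langle x,y\rangle=0$. All costs are $1$, and $\Delta=k$. Define

$$h_0(F)=\sum_{x\in U}g(\{y:(y,x)\in F\}),$$

and define $h_W$ in the same way from $g_W$. These objectives are monotone and submodular.

By Lemma 6(c), every feasible sequence has utility at most $4\beta k$ under $h_0$. By Lemma 6(a), any $k$ points of $U_W$, listed in order, have utility $0+1+\dots+(k-1)=\binom k2$ under $h_W$. This is optimal because $h_W(F)\le|F|$.

Choose $W\in\mathcal W$ uniformly at random. By Lemma 6(b), we can apply Lemma 7 with $\eta=nk/|\mathcal W|\le2n^{2-t/2}$. Then $(n^\tau+1)\eta\le4/n\le1/k$. The expected ratio of the algorithm is therefore at most

$$\frac{8\beta}{k-1}+\frac1k\le\frac{16\beta+1}{k}\le\frac{2305(\tau+3)^2}{k}.$$

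The same bound holds for some fixed $W$. The smallest allowed $K$ gives $n=(k\tau)^{O(\tau^3)}$, and larger values of $K$ give arbitrarily large instances. ■

### 8.5 Proof of Theorem 5

We use Lemma 6 to make almost every purchased sink contribute at most one useful edge, while each sink of a hidden solution contributes $d$. We then apply a symmetry gadget twice to obtain the two exponentials in $\alpha_d$.

Fix $\varepsilon\in(0,\frac12)$ and let $\mu=\lceil2/\varepsilon^2\rceil$. For a positive integer $r$, let $R=\mu r$. Define $\psi(y)=e^{-y}$ on $[0,\varepsilon]$ and $\psi(y)=e^{-\varepsilon}(1+\varepsilon-y)$ on $[\varepsilon,1]$. This function is positive, decreasing and convex, and $\psi(y)\le e^{-y}$.

For $x\in[0,1]^R$ and $I\subseteq[R]$, write $x(I)=\sum_{j\in I}x_j$. For $|I|=r$, define

$$\Phi(x)=\min\big\{1-\varepsilon,\ 1-e^{-x([R])/r}\big\},$$

$$\Phi_I(x)=\min\big\{1-\varepsilon,\ 1-e^{-x([R]\setminus I)/r}\,\psi(x(I)/r)\big\}.$$

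**Lemma 8.**

*(a) If each coordinate of $x$ is a monotone submodular set function with values in $[0,1]$, then so are $\Phi(x)$ and $\Phi_I(x)$.*

*(b) For a fixed $x$ and a uniformly random $r$-subset $I$, we have $\Pr[\Phi_I(x)\ne\Phi(x)]\le e^{-\varepsilon^2r/2}$.*

**Proof.** (a) A decreasing convex function of a monotone submodular function is non-increasing and supermodular. The product of two non-negative, non-increasing supermodular functions $P_1,P_2$ has the same properties. Indeed, its decrease when an element $a$ is added to $F$ is

$$\big(P_1(F)-P_1(F+a)\big)P_2(F)+P_1(F+a)\big(P_2(F)-P_2(F+a)\big),$$

and all four factors are non-negative and non-increasing in $F$. Subtracting from $1$ gives a monotone submodular function, and truncation at a constant preserves this.

(b) We always have $\Phi_I\ge\Phi$, so the two agree if $\Phi(x)=1-\varepsilon$. Otherwise $x([R])<r\ln(1/\varepsilon)\le r/\varepsilon$, and $\mathbb E[x(I)]\le\varepsilon r/2$. The functions also agree if $x(I)\le\varepsilon r$. A sum of $r$ values in $[0,1]$, sampled without replacement, exceeds its mean by $y$ with probability at most $e^{-2y^2/r}$ [Hoeffding, 1963]. Take $y=\varepsilon r/2$. ■

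**We now prove Theorem 5.**

**Proof.** Consider an algorithm with at most $n^\tau$ queries, where $\tau$ is a positive integer. Set

$$\gamma=1-e^{-1/d},\qquad\lambda=1-\frac{e^{-1/d}}{d\gamma},\qquad t=2(d+1)(\tau+1)+2,\qquad\ell=\Big\lceil\frac{8\beta d\mu}{\lambda\varepsilon}\Big\rceil,$$

with $\beta=36t^2$. We have $0<\lambda<1$ because $d(e^{1/d}-1)>1$. Let

$$N_1=\binom{\ell+d-1}{d-1},\qquad N_2=\binom{\ell+d-1}{d}=\frac{\ell N_1}{d}.$$

All of these are constants. Let $K$ be sufficiently large and $r=\lfloor\sqrt K\rfloor$. Take $U$, $\mathcal W$, $g$ and $g_W$ from Lemmas 3 and 6.

*The instances.* A *clique* is a set of pairwise orthogonal points of $U$. There is a source $(i,\varphi)$ for every $i\in[R]$ and every clique $\varphi$ of size $d-1$. There is a sink $(i,j,\sigma)$ for all $i,j\in[R]$ and every clique $\sigma$ of size $d$. An edge goes from $(i,\varphi)$ to $(i,j,\sigma)$ whenever $\varphi\subset\sigma$. Each sink has in-degree $d$.

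The budget is $1$. Each source costs $\lambda/(rN_1)$ and each sink costs $(1-\lambda)/(r^2N_2)$. We round both costs down to rationals, by a factor of at most $1+\varepsilon$.

For an edge set $F$, let $Z_{i\varphi j}$ be the set of points $z$ such that $F$ contains the edge from $(i,\varphi)$ to $(i,j,\varphi\cup\{z\})$. Define

$$x_{i\varphi}=\Big(\frac{g(Z_{i\varphi j})}{\ell}\Big)_{j\in[R]},\qquad y_i=\min\Big\{1,\frac1{N_1}\sum_\varphi\Phi(x_{i\varphi})\Big\},\qquad h_0(F)=\Phi(y).$$

Define $h_{W,I}$ by replacing $g$ with $g_W$ and both occurrences of $\Phi$ with $\Phi_I$. By Lemmas 6 and 8(a), these objectives are monotone and submodular, with values in $[0,1]$.

*The optimum under $h_{W,I}$.* Choose $\ell+d-1$ points of $U_W$. Select all sources and sinks whose indices lie in $I$ and whose cliques use only these points, and list the sources first. There are $rN_1$ sources and $r^2N_2$ sinks, so the sequence is feasible.

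By Lemma 6(a), the vector $x_{i\varphi}$ of each selected source is the indicator of $I$. Hence $y_i=1-\varepsilon$ for $i\in I$. Since $\psi(1-\varepsilon)\le2\varepsilon$, the utility is at least $1-2\varepsilon$.

*The optimum under $h_0$.* Take a feasible sequence with $n_1=\xi_1rN_1$ sources and $n_2=\xi_2r^2N_2$ sinks, and let $F$ be its edge set. Feasibility gives

$$\lambda\xi_1+(1-\lambda)\xi_2\le1+\varepsilon. \tag{6}$$

In particular, $\xi_1\le2/\lambda$, and $n_1\le K$ when $K$ is large. We claim that

$$\sum_{i,\varphi,j}g(Z_{i\varphi j})\le n_2+4\beta dRn_1. \tag{7}$$

Call a point of $Z_{i\varphi j}$ *shared* if the corresponding sink has at least two selected in-neighbors. The points that are not shared number at most $n_2$ over all the sets $Z_{i\varphi j}$. Each adds at most $1$ to the sum. For $d=1$ there are no shared points, and (7) follows.

For $d\ge2$ and a set $\chi$ of $d-2$ points, let $S_{i\chi}$ be the set of points $v\notin\chi$ such that $(i,\chi\cup\{v\})$ is a selected source. If $z\in Z_{i\varphi j}$ is shared, then $(i,\chi\cup\{z\})$ is selected for some $v\in\varphi$ and $\chi=\varphi\setminus\{v\}$. In that case $v\in S_{i\chi}$ and $z\in N_{S_{i\chi}}(v)$. The pair $(\chi,v)$ determines $\varphi$. By subadditivity and Lemma 6(c), the shared points therefore contribute, for each $j$, at most

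$$\sum_{i,\chi}\sum_{v\in S_{i\chi}}g(N_{S_{i\chi}}(v))\le4\beta\sum_{i,\chi}|S_{i\chi}|=4\beta(d-1)n_1.$$

Summing over $j$ proves (7).

Let $\zeta_{i\varphi}=x_{i\varphi}([R])/r$. Dividing (7) by $\ell r$ gives

$$\sum_{i,\varphi}\zeta_{i\varphi}\le rN_1\Big(\frac{\xi_2}d+\frac{4\beta d\mu\xi_1}{\ell}\Big)\le rN_1\Big(\frac{\xi_2}d+\varepsilon\Big).$$

The tangent to $1-e^{-\zeta}$ at $\zeta=1/d$ shows that

$$\Phi(x_{i\varphi})\le\gamma\lambda+e^{-1/d}\zeta_{i\varphi}.$$

We apply this to the $n_1$ selected sources. All other sources have $\Phi(x_{i\varphi})=0$. Using $e^{-1/d}/d=\gamma(1-\lambda)$ and (6), we obtain

$$\frac{y([R])}{r}\le\gamma\big(\lambda\xi_1+(1-\lambda)\xi_2\big)+\varepsilon\le\gamma+2\varepsilon.$$

Hence $h_0(F)\le1-e^{-\gamma-2\varepsilon}\le\alpha_d+2\varepsilon$.

*Indistinguishability.* Choose $W\in\mathcal W$ and $I$ uniformly and independently, and let $\bar n=q^{(t+1)(d+1)}$. For large $K$, we have $n\le2R^2|U|^d\le\bar n$.

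Evaluating $h_0(F)$ applies $g$ to at most $\bar n$ sets and $\Phi$ to at most $\bar n$ vectors, none of which depends on $(W,I)$. If $g_W=g$ on these sets and $\Phi_I=\Phi$ on these vectors, then $h_{W,I}(F)=h_0(F)$. By Lemmas 6(b) and 8(b), Lemma 7 applies with

$$\eta=\bar n\big(2\ell q^{-t(t+1)/2}+e^{-\varepsilon^2r/2}\big).$$

Here $q^{t(t+1)/2}=\bar n^{\tau+1}q^{t+1}$, the number $\bar n$ is polynomial in $K$, and $r=\lfloor\sqrt K\rfloor$. So $(\bar n^\tau+1)\eta\to0$ as $K\to\infty$.

For some pair $(W,I)$, the expected utility of the algorithm is therefore at most $\alpha_d+2\varepsilon+o(1)$, while the optimum is at least $1-2\varepsilon$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ■
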